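# Phantom components in variational Markov chain mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain mixtures are used to detect heterogeneity among discretized trajectories, with variational expectation-maximization (EM) choosing the number of chains. Yet discretization creates memory, which the individual chains cannot describe. This paper asks how many chains are selected when every trajectory comes from the same system. For a reversible system, either the discretized process is exactly Markovian, or two chains fit it better than one at every trajectory length $T\ge2$. In the second case, for a mixing system, the optimal variational fit splits the data once the number of trajectories passes a sharp threshold $\tau_*\log T$. Far above this threshold, it retains every component that the user offers. Under a mild condition, no finite delay embedding removes the extra components. Downweighting the transition counts does remove them, and the paper identifies the critical weight.

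## 1 Introduction

Miles and Webber [1] analyze trajectory data in two steps. They divide the state space into cells, and they fit a mixture of at most $k$ Markov chains to the resulting sequences by variational EM. The components that survive the optimization are interpreted as distinct populations.

However, a discretized Markov process is rarely Markovian [2, 3]. This paper studies how the resulting memory affects the number of components. All the trajectories have the same law, so any component beyond the first is a *phantom*.

### 1.1 Goals and contributions

Let $X$ be a stationary Markov chain on a general state space, and let $Y_t\in\{1,\dots,s\}$ be the cell containing $X_t$, where $s\ge2$. The data are $N$ independent copies $Y^1,\dots,Y^N$ of $(Y_0,\dots,Y_T)$. The paper answers three questions.

- (a) When does a mixture fit these data better than one chain?
- (b) How many components does variational EM retain?
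- (c) Which changes to the method remove the phantoms?

An *optimal fit* is a global maximizer of the variational lower bound with the priors of [1]. Write $m_i$ for the sum of the $N$ assignment probabilities for component $i$. Following [1], the component is *retained* if $m_i+1/k\ge1$. Let $\hat k$ be the number of retained components.

The answers depend on the fluctuations of the transition counts. Define
$$F(\alpha,\beta)=\mathbb P\{Y_0=\alpha,Y_1=\beta\}=\pi(\alpha)P(\alpha,\beta),\qquad \mathcal E=\{(\alpha,\beta):F(\alpha,\beta)>0\},$$
where $\pi>0$ is the law of $Y_0$. Let $\mathcal H$ consist of the functions $\theta:\mathcal E\to\mathbb R$ with $\sum_\beta P(\alpha,\beta)\theta(\alpha,\beta)=0$ for every $\alpha$. Give $\mathcal H$ the inner product $\theta\cdot\theta'=\sum_{\mathcal E}F\theta\theta'$. When $X$ is mixing in the sense of Sec. 2.1, define a symmetric operator $\Lambda$ on $\mathcal H$ by
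$$\theta\cdot\Lambda\theta=\lim_{T\to\infty}\frac1T\operatorname{Var}\Bigl[\sum_{t<T}\theta(Y_t,Y_{t+1})\Bigr],$$
and let $\lambda$ be its largest eigenvalue. If $Y$ is Markovian, the summands are martingale differences and $\lambda=1$. In that case no mixture improves the expected log-likelihood.

For part (a), the first theorem covers every other reversible system. All three theorems are proved in Sec. 4.

**Theorem 1 (Memory at equilibrium).** *Suppose $X$ is reversible and $Y$ is not Markovian. Fix $T\ge2$ and $k\ge2$.*

1. *An equal mixture of two stationary reversible chains has a strictly larger expected log-likelihood than every single Markov chain.*
2. *There is an $\varepsilon>0$ such that, almost surely for all large $N$, every optimal fit has at least two components with $m_i\ge\varepsilon N$.*
3. *If $X$ is mixing and $P^{(2)}$ is the two-step transition matrix of $Y$, then*
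$$\lambda\ \ge\ 1+\max_{u\text{ nonconstant}}\frac{\langle u,(P^{(2)}-P^2)u\rangle_\pi}{\langle u,(I-P^2)u\rangle_\pi}\ >\ 1 .$$

For part (b), let $\zeta\sim\mathcal N(0,\Lambda)$ and define
$$f_{w,\theta}(x)=\sum_{i=1}^jw(i)\,e^{\theta_i\cdot x-|\theta_i|^2/2},\qquad G_j=\sup_{w,\theta}\mathbb E\log f_{w,\theta}(\zeta),\qquad \kappa=s^2-\frac{s+|\mathcal E|}2 .$$
The supremum runs over probability vectors $w$ and points $\theta_1,\dots,\theta_j\in\mathcal H$. The number $G_j$ turns out to be the gain per trajectory from using $j$ components, and $\kappa\log T$ is the cost of each component.

**Theorem 2 (Number of components).** *Suppose $X$ is mixing, but not necessarily reversible. Fix $k\ge2$ and let $N,T\to\infty$. There are constants $c,\varepsilon>0$ such that, with probability tending to one, every optimal fit satisfies the following.*

1. *If $\lambda\le1$ and $N\le T^c$, then $\hat k=1$.*
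2. *If $\lambda>1$ and $N/\log T\to\tau<\infty$, then $\hat k\in\operatorname{argmax}_{1\le j\le k}(\tau G_j-\kappa j)$.*
3. *If $\lambda>1$ and $N/\log T\to\infty$, then $\hat k=k$.*

*In cases 2 and 3, each retained component has $m_i\ge\varepsilon N$. The distance between any two retained posterior mean transition matrices lies between $\varepsilon T^{-1/2}$ and $\varepsilon^{-1}T^{-1/2}$.*

*In case 2, phantoms are absent for $\tau<\tau_*$ and present for $\tau>\tau_*$, where*
$$\tau_*=\min_{2\le j\le k}\frac{\kappa(j-1)}{G_j},\qquad \frac{2\kappa}{\lambda-1-\log\lambda}\le\tau_*\le\frac{4\kappa\lambda^2}{(\lambda-1)^2}.\tag{1}$$

The two bounds in (1) are asymptotically equal as $\lambda\downarrow1$. Together, the theorems give a dichotomy for reversible mixing systems in the range $\log T\ll N\le T^c$. The selected number is $1$ if the discretization is exactly Markovian, and otherwise it is the user's cap $k$.

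For part (c), the remedy for memory described in [1] is delay embedding. It replaces $Y_t$ by $(Y_t,\dots,Y_{t+\ell-1})$, whose states are the words of positive probability. Theorem 2 applies to the embedded process, with an eigenvalue $\lambda_\ell$.

**Theorem 3 (Delay embedding).** *Suppose $X$ is reversible, mixing, and positive definite. Suppose that, for some cell $\alpha$, the holding probability $\mathbb P\{Y_1=\alpha\mid X_0=x\}$ is not almost everywhere constant on the cell. Put $p_\ell=\mathbb P\{Y_\ell=\alpha\mid Y_0=\dots=Y_{\ell-1}=\alpha\}$. Then, for every $\ell\ge1$,*
$$\lambda_\ell\ \ge\ 1+2\,\frac{p_{\ell+1}-p_\ell}{1-p_\ell}\ >\ 1 .$$

In contrast, Sec. 4.4 shows that multiplying the transition counts by $\omega$ removes the phantoms exactly when $\omega\le1/\lambda$.

### 1.2 Plan for the Paper

Section 2 describes the assumptions, Section 3 reviews earlier work and simplifies the variational objective, Section 4 proves the theorems, Section 5 solves two examples, and Section 6 concludes.

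### 1.3 Notation

Greek letters $\alpha,\beta$ index cells, $n$ indexes trajectories, and $i$ indexes components. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the stationary law of $X$. Functions on $\{1,\dots,s\}$ are identified with functions that are constant on each cell. Finite-dimensional norms are written $|\cdot|$. For an array $V$, the row sums are $V(\alpha)=\sum_\beta V(\alpha,\beta)$. Positive constants $c,C$ depend only on the process and on $k$, and they can change between lines.

## 2 Modeling: One System Observed Through Finitely Many States

This section states the assumptions (Sec. 2.1), measures the failure of the Markov property (Sec. 2.2), and describes the transition counts (Sec. 2.3).

### 2.1 The Dynamical Assumptions

Let $Kf(x)=\mathbb E[f(X_1)\mid X_0=x]$. The chain $X$ is

- *reversible* if $K$ is self-adjoint;
- *mixing* if $\|K^tf\|\le Ce^{-ct}\|f\|$ for every mean-zero $f$;
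- *positive definite* if $\langle f,Kf\rangle>0$ for every $f\ne0$.

A reversible continuous-time process sampled at a fixed lag is positive definite, because $K$ is the exponential of a self-adjoint generator. If $X$ is mixing, so is the block chain $(X_t,\dots,X_{t+\ell-1})$, since its $t$-step operator factors through $K^{t-\ell+1}$ for $t\ge\ell$.

### 2.2 The Markovian Defect

For a function $u$ on the cells, $Pu$ is the orthogonal projection of $Ku$ onto the cellwise constant functions. Define the *defect*
$$v=Ku-Pu .$$
It is orthogonal to every cellwise constant function. Under reversibility,
$$\|v\|^2=\|Ku\|^2-\|Pu\|^2=\langle u,(P^{(2)}-P^2)u\rangle.\tag{2}$$
If every defect vanishes, then $\mathbb E[u(Y_{t+1})\mid X_0,\dots,X_t]=Pu(Y_t)$, so $Y$ is Markovian. Equation (2) gives the converse for reversible chains, a fact due to Burke and Rosenblatt [4].

For $s=2$, the holding condition in Theorem 3 therefore says exactly that $Y$ is not Markovian. The condition also holds for any cell with nonempty interior when $X$ is sampled from Brownian motion on a torus or a reversible Ornstein–Uhlenbeck process. In those cases $K1_\alpha$ is real analytic. If it were constant on the cell, it would be constant everywhere, contradicting the injectivity of $K$.

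### 2.3 The Transition Counts

Let $U^n(\alpha)=1\{Y^n_0=\alpha\}$, and let $V^n(\alpha,\beta)$ count the transitions from $\alpha$ to $\beta$ in $Y^n$. Define
$$\eta^n=\frac{V^n-TF}{\sqrt T},\qquad \xi^n(\alpha,\beta)=\frac{\eta^n(\alpha,\beta)-\eta^n(\alpha)P(\alpha,\beta)}{F(\alpha,\beta)}\quad\text{on }\mathcal E .$$
Then $\xi^n\in\mathcal H$, and $\theta\cdot\xi^n=T^{-1/2}\sum_{t<T}\theta(Y^n_t,Y^n_{t+1})$ for every $\theta\in\mathcal H$.

The analysis uses the standard Nagaev expansion, which follows from analytic perturbation of a simple isolated eigenvalue [5]. Let $S_T$ be the sum of a bounded, centered, vector-valued function over $T$ steps of a mixing chain. Suppose the initial law has a bounded density relative to the stationary law. Then, uniformly for small $z$,
$$\mathbb E\,e^{z^\top S_T}=a(z)\chi(z)^T+O(e^{-cT}).$$
Here $a$ and $\chi$ are analytic, $a(0)=1$, and $\log\chi(z)=\frac12z^\top\Sigma z+O(|z|^3)$, where $\Sigma$ is the long-run covariance.

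Applied to the chain $(X_t,X_{t+1})$, the expansion yields
$$\log\mathbb E\bigl[e^{\theta\cdot\xi^n}\mid Y_0^n=\alpha\bigr]=\tfrac12\theta\cdot\Lambda\theta+O\Bigl(\frac{1+|\theta|^3}{\sqrt T}\Bigr),\qquad|\theta|\le c\sqrt T,\tag{3}$$
and the analogous formula for $\eta^n$. Hence every moment of $\eta^n$ is bounded in $T$. Conditionally on $Y^n_0$, the vector $\xi^n$ converges in law to $\mathcal N(0,\Lambda)$.

## 3 Algorithms: Selecting the Number of Components

Past work treats correctly specified mixtures (Sec. 3.1) and identifies general risks of misspecification (Sec. 3.2). The present analysis starts from an explicit form of the variational objective (Sec. 3.3).

### 3.1 Correctly Specified Mixtures

Sparse Dirichlet priors empty redundant components in the exact posterior [6]. For variational inference, Watanabe and Watanabe [7] computed logarithmic penalties with Stirling's formula, an approach also used below. Wang and Yang [8] proved consistent selection, and Pham, Le, and Ho [9] obtained limit laws for the optimal fit. These works fix a correctly specified component family and let the sample size grow. Near-optimal clustering guarantees for long trajectories [10] likewise assume that each trajectory is Markovian.

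### 3.2 Misspecification and Overdispersion

The closest result is by Cai, Campbell, and Broderick [11]. They prove that the posterior number of components diverges under misspecification, or concentrates on a prescribed cap. They assume that the true law can be approximated arbitrarily well by the mixtures, and they give no sample-size threshold. Their assumption generally fails here. A Markov chain mixture depends on a trajectory only through $(U^n,V^n)$, while the law of a discretized process need not. Nguyen and Nguyen [12] show that information criteria eventually choose an order with the best Kullback–Leibler fit. That result does not say whether a mixture improves on one chain.

Several ideas in the proofs are classical. Excess score variance signals heterogeneity [13], and a mixture can be improved by adding an atom with a positive directional derivative [14]. Soft Gaussian clusters split when a covariance eigenvalue crosses the temperature [15]. Singer and Spilerman [16] compared the effects of heterogeneity and duration dependence on transition matrices. For reversible systems, projected models underestimate relaxation times [17], and sojourn times have positive spectral representations [18].

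The contributions here are strict improvement at every $T\ge2$ for every non-Markovian discretization of a reversible system, the selection law at $N\asymp\log T$, and the persistence of phantoms at every delay.

### 3.3 The Variational Objective

The model in [1] has weights $\mu\sim\operatorname{Dir}(1_k/k)$. The initial laws and transition rows have independent $\operatorname{Dir}(1_s)$ priors. Let $r_{ni}$ be the variational probability that trajectory $n$ has label $i$, and set
$$m_i=\sum_nr_{ni},\qquad U_i=\sum_nr_{ni}U^n,\qquad V_i=\sum_nr_{ni}V^n .$$
After the Dirichlet factors are optimized, the lower bound is
$$\mathcal L(r)=-\sum_{n,i}r_{ni}\log r_{ni}+\log\frac{B(1_k/k+m)}{B(1_k/k)}+\sum_i\log\frac{B(1_s+U_i)}{B(1_s)}+\sum_{i,\alpha}\log\frac{B(1_s+V_i(\alpha,\cdot))}{B(1_s)},$$
where $B$ is the multivariate beta function. This is the standard bound, which the updates in [1, Alg. 1] increase. The formula printed there has the opposite sign on its prior divergence terms.

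Let $N_\alpha$ count the trajectories starting in $\alpha$, and put $\hat w_\alpha(i)=U_i(\alpha)/N_\alpha$ when $N_\alpha>0$. With the convention $0\log0=0$, define
$$D(V)=\sum_{\mathcal E}V(\alpha,\beta)\log\frac{V(\alpha,\beta)}{V(\alpha)P(\alpha,\beta)},\qquad J(r)=\sum_{n,i}r_{ni}\log\frac{r_{ni}}{\hat w_{Y_0^n}(i)}\ge0,$$
$$\operatorname{pen}(V)=\sum_\alpha\Bigl[(s-\tfrac12)\log(1+V(\alpha))-\tfrac12\sum_\beta\log(1+V(\alpha,\beta))\Bigr].$$

**Lemma 4.** *Let $L_0=\sum_\alpha N_\alpha\log(N_\alpha/N)+\sum_n\sum_{\mathcal E}V^n\log P$. Uniformly in $r$, $T$, and $N\ge2$,*
$$\mathcal L(r)=L_0+\sum_iD(V_i)-J(r)-\sum_i\operatorname{pen}(V_i)+O(\log N),\tag{4}$$
*and $0\le\operatorname{pen}(V_i)\le s^2\log(1+NT)$. Moreover,*
$$L_0+\sum_iD(V_i)-J(r)=\max\sum_{n,i}r_{ni}\log\frac{\mu(i)\mathbb P_i(Y^n)}{r_{ni}},\tag{5}$$
*where the maximum runs over weights $\mu$ and Markov chain laws $\mathbb P_i$.*

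*Proof.* For fixed $a>0$, Stirling's formula gives
$$\log\Gamma(a+x)=x\log x-x+(a-\tfrac12)\log(1+x)+O(1),\qquad x\ge0 .$$
Apply this to each beta function. The linear terms cancel. The $x\log x$ terms are maximized multinomial log-likelihoods, so together with the entropy they give the right side of (5). The remaining logarithms give $-\sum_i\operatorname{pen}(V_i)+O(\log N)$.

At the maximum in (5), the weight of component $i$ times its initial probability for $\alpha$ equals $U_i(\alpha)/N=\hat w_\alpha(i)N_\alpha/N$. Substituting this expression gives the left side of (5). The penalty bounds follow from $V_i(\alpha,\beta)\le V_i(\alpha)\le NT$. ∎

## 4 Theory: Limits on Automatic Component Selection

### 4.1 Every Trajectory Length

*Proof of Theorem 1.* By Sec. 2.2, there is a mean-zero function $u$ with defect $v\ne0$. Put
$$g=u+Pu,\qquad h(\alpha,\beta)=u(\beta)-Pu(\alpha),\qquad h_t=h(Y_t,Y_{t+1}).$$
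Then $h\in\mathcal H$ and $\mathbb E[h_t\mid X_0,\dots,X_t]=v(X_t)$. For $t\ge1$,
$$g(Y_0)+\sum_{j<t}h_j=\sum_{j=0}^tu(Y_j)-\sum_{j=1}^{t-1}Pu(Y_j).$$
Multiply by $h_t$ and take expectations. Since $K$ is self-adjoint and $\langle u,v\rangle=\langle Pu,v\rangle=0$,
$$\begin{aligned}\mathbb E\Bigl[\Bigl(g(Y_0)+\sum_{j<t}h_j\Bigr)h_t\Bigr]&=\sum_{j=0}^t\langle u,K^jv\rangle-\sum_{j=1}^{t-1}\langle Pu,K^jv\rangle\\&=\sum_{j=0}^{t-1}\langle Ku-Pu,K^jv\rangle=\sum_{j=0}^{t-1}\langle v,K^jv\rangle .\end{aligned}$$
For $t=0$, the left side is $\langle g,v\rangle=0$. Summing over $t$ gives the main identity:
$$A_T:=\sum_{t<T}\mathbb E[g(Y_0)h_t]+\sum_{j<t<T}\mathbb E[h_jh_t]=\sum_{t=1}^{T-1}\bigl\langle v,(I+K+\dots+K^{t-1})v\bigr\rangle.\tag{6}$$
Each polynomial $1+x+\dots+x^{t-1}$ is nonnegative on $[-1,1]$. The spectral theorem therefore gives $A_T\ge\|v\|^2>0$.

For small $\delta$, consider the stationary chain whose two-point law is proportional to
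$$F(\alpha,\beta)(1+\delta u(\alpha))(1+\delta u(\beta)).$$
This law is symmetric, so the chain is reversible. Its transition matrix is $P(\alpha,\beta)(1+\delta u(\beta))/(1+\delta Pu(\alpha))$, and its initial law is proportional to $\pi(1+\delta u)(1+\delta Pu)$. Thus its likelihood ratio against the chain $(\pi,P)$ is
$$R_\delta=(1+g_\delta(Y_0))\prod_{t<T}(1+h_\delta(Y_t,Y_{t+1})),\qquad g_\delta=\delta g+O(\delta^2),\quad h_\delta=\delta h+O(\delta^2).$$
Each factor has mean exactly one, since $Y_0\sim\pi$ and $(Y_t,Y_{t+1})\sim F$. Expanding the product gives $\mathbb ER_\delta=1+\delta^2A_T+O(\delta^3)$.

The mixture ratio $R=(R_\delta+R_{-\delta})/2$ equals $1+O(\delta^2)$ uniformly over trajectories. Hence
$$\gamma:=\mathbb E\log R=\delta^2A_T+O(\delta^3)>0$$
for small $\delta>0$. The chain $(\pi,P)$ maximizes the expected log-likelihood among single chains, so part 1 follows.

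For part 2, take $r$ to be the posterior label probabilities under this mixture. Lemma 4 and the strong law give $\mathcal L(r)\ge L_0+\gamma N-o(N)$. By (4), every optimal fit therefore satisfies
$$\sum_iD(V_i/N)\ge\gamma-o(1).$$
Suppose all but one of its components have $m_i<\varepsilon N$. The arrays $V_i/N$ for those components have entries at most $\varepsilon T$. The remaining array is entrywise within $k\varepsilon T+o(1)$ of $TF$. Since $D$ is continuous and $D(0)=D(TF)=0$, this is a contradiction for small $\varepsilon$.

For part 3, mixing makes $\sum_{t<T}\mathbb E[g(Y_0)h_t]=\sum_{t<T}\langle g,K^tv\rangle$ bounded in $T$. Divide (6) by $T$ and take the limit to obtain
$$h\cdot\Lambda h=|h|^2+2\langle v,(I-K)^{-1}v\rangle\ge|h|^2+\|v\|^2 .$$
This calculation holds for every nonzero mean-zero $u$. Also, $|h|^2=\langle u,(I-P^2)u\rangle$, which is positive by mixing. Equation (2) completes the proof. ∎

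### 4.2 The Logarithmic Threshold

The next lemma collects the properties of the Gaussian gains. It implies (1).

**Lemma 5.** *If $\lambda>1$, each supremum $G_j$ is attained, $0=G_1<G_2<\cdots$, and*
$$G_2\ge\frac{(\lambda-1)^2}{4\lambda^2},\qquad G_j\le\frac{j-1}2(\lambda-1-\log\lambda).$$

*Proof.* Clearly $G_1=0\le G_j$. Take a maximizing sequence along which the weights converge and each atom either converges or escapes to infinity. The functions $f_{w,\theta}$ converge pointwise to a mixture $f$ with total weight at most one. Since $\log f_{w,\theta}(x)\le|x|^2/2$, the reverse Fatou lemma gives $\mathbb E\log f(\zeta)\ge G_j$. Thus $f\ne0$, and normalizing $f$ gives a maximizer.

This maximizer satisfies $f(x)\le e^{b|x|}$ for some $b$. Let $e$ be a unit eigenvector for $\lambda$. A Gaussian change of mean gives
$$\mathbb E\frac{e^{ae\cdot\zeta-a^2/2}}{f(\zeta)}\ge e^{(\lambda-1)a^2/2-b\lambda a}\,\mathbb Ee^{-b|\zeta|}>1$$
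for large $a$. Moving a small weight to the atom $ae$ therefore increases $\mathbb E\log f(\zeta)$, so $G_{j+1}>G_j$.

For the lower bound, use equal weights at $\pm ae$ and the inequality $\log\cosh y\ge y^2/2-y^4/12$. The gain is at least $a^2(\lambda-1)/2-a^4\lambda^2/4$. Set $a^2=(\lambda-1)/\lambda^2$.

For the upper bound, any $j$ atoms lie in $\theta_0+\mathcal S$, where $\mathcal S$ is a subspace of dimension at most $j-1$ and $\theta_0\perp\mathcal S$. Subtracting $\theta_0$ from every atom increases the gain by $|\theta_0|^2/2$, so assume the atoms lie in $\mathcal S$. Choose orthonormal coordinates on $\mathcal S$ in which the projection of $\zeta$ has independent entries, with variances $\sigma_i^2\le\lambda$.

Let $q$ be the density of $\bigotimes_i\mathcal N(0,\max\{\sigma_i^2,1\})$ relative to the standard Gaussian on $\mathcal S$. A coordinatewise calculation gives $\mathbb E[e^{\theta\cdot\zeta-|\theta|^2/2}/q(\zeta)]\le1$ for every $\theta\in\mathcal S$. Jensen's inequality then yields
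$$\mathbb E\log f_{w,\theta}(\zeta)\le\mathbb E\log q(\zeta)=\frac12\sum_{\sigma_i>1}(\sigma_i^2-1-\log\sigma_i^2)\le\frac{j-1}2(\lambda-1-\log\lambda).\qquad∎$$

*Proof of Theorem 2.* All error terms below are uniform in $r$. By Sec. 2.3 and the weak law, the event $\sum_n|\eta^n|^4\le CN$ has probability tending to one. Work on this event.

**Step 1: Quadratic approximation.** Let $V=TF+\sqrt T\eta$ be a nonnegative array on $\mathcal E$ with total $T$, and define $\xi$ from $\eta$ as in Sec. 2.3. Then
$$\bigl|D(V)-\tfrac12|\xi|^2\bigr|\le C|\eta|^3/\sqrt T .$$
For $|\eta|\le c\sqrt T$, this is Taylor's theorem. Otherwise, both terms on the left are $O(T)$, which is $O(|\eta|^3/\sqrt T)$.

Let $\bar\eta_i$ and $\bar\xi_i$ be the averages of $\eta^n$ and $\xi^n$ with weights $r_{ni}/m_i$. Set them to zero if $m_i=0$. The function $D$ is homogeneous of degree one, and Jensen's inequality gives $\sum_im_i|\bar\eta_i|^3\le\sum_n|\eta^n|^3\le CN$. Therefore (4) becomes
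$$\mathcal L(r)=L_0+W(r)-\sum_i\operatorname{pen}(V_i)+O\bigl(\log N+N/\sqrt T\bigr),\tag{7}$$
where
$$W(r)=\frac12\sum_im_i|\bar\xi_i|^2-J(r)=\max_{w_1,\dots,w_s,\theta}\sum_{n,i}r_{ni}\Bigl[\theta_i\cdot\xi^n-\frac{|\theta_i|^2}2+\log\frac{w_{Y^n_0}(i)}{r_{ni}}\Bigr].\tag{8}$$
Each $w_\alpha$ is a probability vector. The maximum is attained at $w_\alpha=\hat w_\alpha$ and $\theta_i=\bar\xi_i$.

**Step 2: The gain from $j$ components.** Let $M_j$ be the maximum of $W$ over matrices $r$ with at most $j$ nonzero columns. Maximizing (8) over each row of $r$ gives
$$M_j=\sup_{w_1,\dots,w_s,\theta}\ \sum_\alpha\ \sum_{n:Y_0^n=\alpha}\log f_{w_\alpha,\theta}(\xi^n).$$
The claim is that, for $\lambda>1$,
$$M_j=NG_j+o_{\mathbb P}(N).\tag{9}$$
By the conditional central limit theorem and the moment bounds, the empirical law of $\{\xi^n:Y_0^n=\alpha\}$ converges in probability to $\mathcal N(0,\Lambda)$ in quadratic Wasserstein distance. For fixed parameters, $\log f_{w,\theta}$ is Lipschitz. Using a maximizer from Lemma 5 for every $\alpha$ proves the lower bound in (9).

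For the upper bound, write $2\log f_{w,\theta}(x)=|x|^2-\psi(x)^2$. Then
$$\psi(x)=\min_p\Bigl(\sum_ip(i)|x-\theta_i|^2+2\operatorname{D}_{\rm KL}(p\,\|\,w)\Bigr)^{1/2},$$
where $p$ ranges over probability vectors. Thus $\psi$ is 1-Lipschitz for every choice of $w$ and $\theta$. By the definition of $G_j$, its $L^2$ norm under $\mathcal N(0,\Lambda)$ is at least $(\operatorname{tr}\Lambda-2G_j)^{1/2}$. Under each empirical law, that norm is smaller by at most the Wasserstein distance. The empirical second moments converge to $\operatorname{tr}\Lambda$, so (9) follows.

**Step 3: Merging components.** Suppose $0<m_i\le m_j$, and replace columns $i$ and $j$ of $r$ by their sum. By the log-sum inequality, $J$ does not increase. Hence $W$ decreases by at most
$$\frac{m_im_j}{2(m_i+m_j)}|\bar\xi_i-\bar\xi_j|^2\le\frac{m_i}2|\bar\xi_i-\bar\xi_j|^2\le C\sqrt{Nm_i}.\tag{10}$$
The last step uses Jensen's inequality, which bounds both $|\bar\xi_i|^4$ and $|\bar\xi_j|^4$ by $CN/m_i$.

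The largest component is retained once $N\ge k$, and each discarded component has $m_i<1$. Merging the discarded components into the largest one shows that
$$W(r)\le M_{\hat k}+C\sqrt N.\tag{11}$$

**Step 4: The cost of a component.** Suppose $N=o(T)$. By Chebyshev's inequality and a union bound, with probability tending to one, $V^n\ge TF/2$ entrywise for every $n$. Then $V_i$ is comparable to $m_iT$ on $\mathcal E$, and it vanishes elsewhere. Counting the logarithms gives
$$\operatorname{pen}(V_i)=\kappa\log(1+m_iT)+O(1).\tag{12}$$
A retained component has $1/2\le m_i\le N$, so it costs $\kappa\log T+O(\log N)$. Any other component costs between zero and this amount, and an empty component costs zero.

**Step 5: Selection when $\lambda>1$.** In case 2, compare an optimal fit $r$ with a matrix attaining $M_j$. Equations (7), (9), and (12) give
$$W(r)-\kappa\hat k\log T\ge NG_j-\kappa j\log T-o_{\mathbb P}(N),\qquad1\le j\le k .$$
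By (9) and (11), $W(r)\le NG_{\hat k}+o_{\mathbb P}(N)$. Dividing by $\log T$ proves case 2.

In case 3, Lemma 4 shows that all penalties are $o(N)$. The same comparison gives
$$NG_k-o_{\mathbb P}(N)\le W(r)\le NG_{\hat k}+o_{\mathbb P}(N).$$
The gains are strictly increasing, so $\hat k=k$.

In both cases, $W(r)\ge NG_{\hat k}-o_{\mathbb P}(N)$. If $\hat k=1$, the retained component has $m_i\ge N/k$. Otherwise, merge any two retained components. By (9) and (11), the merger lowers $W$ by at least $N(G_{\hat k}-G_{\hat k-1})-o_{\mathbb P}(N)$. Equation (10) now forces
$$\min\{m_i,m_j\}\ge cN,\qquad|\bar\xi_i-\bar\xi_j|\ge c .$$
It follows that $|\bar\eta_i|\le C$ for every retained component. On $\mathcal E$, the posterior mean transition probabilities are
$$\frac{1+V_i(\alpha,\beta)}{s+V_i(\alpha)}=P(\alpha,\beta)\Bigl(1+\frac{\bar\xi_i(\alpha,\beta)}{\sqrt T}\Bigr)+O(1/T),$$
and off $\mathcal E$ they are $O(1/T)$. This proves the claims about sizes and distances.

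**Step 6: Selection when $\lambda\le1$.** Assume $N\le T^{1/8}$. With probability tending to one, all the $\xi^n$, and hence all the $\bar\xi_i$, lie in the ball of radius $N$. By (8),
$$W(r)\le\sum_n\log f_{w_{Y_0^n},\theta}(\xi^n)$$
for some weights and some atoms in that ball. Move the atoms to an $N^{-2}$-net of the ball, and round the weights up to multiples of $1/N$. The right side decreases by at most $2$, and there are at most $N^C$ rounded parameter values.

For each rounded value, independence, (3), and $\lambda\le1$ imply
$$\mathbb E\prod_nf_{w_{Y_0^n},\theta}(\xi^n)\le(1+k/N)^N\exp\bigl(CN^4/\sqrt T\bigr)\le C .$$
Markov's inequality and a union bound give $\max_rW(r)\le C\log N$ with probability tending to one.

A matrix with one nonzero column has $W\ge0$. Comparing it with an optimal fit through (7) and (12) yields
$$\kappa(\hat k-1)\log T\le C\log N .$$
Since $\kappa\ge s(s-1)/2>0$, this forces $\hat k=1$ when $N\le T^c$ and $c$ is small. ∎

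Longer trajectories pull the phantom transition matrices together at rate $T^{-1/2}$, but they improve the statistical resolution at the same rate. The gain per trajectory therefore stays positive. Length protects against splitting only through the logarithmic penalty.

### 4.3 Delay Embedding

The embedded chain is generally not reversible, so Theorem 1 does not apply to it. The proof instead uses a statistic of the sojourns that is unchanged by time reversal.

*Proof of Theorem 3.* Let $M$ be the compression of $K$ to functions supported on cell $\alpha$. It is positive definite. If $q<1$ is the norm of $K$ on mean-zero functions, the Cauchy–Schwarz inequality gives $\|M\|\le q+(1-q)\pi(\alpha)<1$.

Let $\rho$ be the spectral measure of $M$ at $1_\alpha$. It is carried by $(0,\|M\|]$. It is not a point mass, because $1_\alpha$ is not an eigenfunction of $M$. For $d\ge1$,
$$a_d:=\mathbb P\{Y_1=\dots=Y_d=\alpha\}=\int x^{d-1}\,\rho(dx).$$
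Put $p=p_\ell=a_{\ell+1}/a_\ell$. The probability measure $\rho_\ell(dx)=x^{\ell-1}\rho(dx)/a_\ell$ has mean $p$ and variance $p(p_{\ell+1}-p)$. This variance is strictly positive.

Consider the score
$$h_t=1\{Y_t=\dots=Y_{t+\ell-1}=\alpha\}\bigl(1\{Y_{t+\ell}=\alpha\}-p\bigr).$$
It belongs to the space $\mathcal H$ of the embedded process, with $|h|^2=a_\ell p(1-p)$. A complete sojourn of length $d$ in cell $\alpha$ contributes
$$\phi(d)=\bigl((1-p)(d-\ell)-p\bigr)1\{d\ge\ell\}$$
to the sum of the $h_t$.

Let $H_t=\phi(d)$ if a sojourn of length $d$ begins at time $t+1$, and let $H_t=0$ otherwise. The sums $\sum_{t<T}h_t$ and $\sum_{t<T}H_t$ differ by at most the total length of the sojourns containing times $0$ and $T$. These lengths have exponential tails. Hence $\mathbb EH_0=0$, and the two sums have the same long-run variance.

Define
$$\mathcal R_d=\{Y_0\ne\alpha,\ Y_1=\dots=Y_d=\alpha,\ Y_{d+1}\ne\alpha\},\qquad e_d(x)=\mathbb P\{\mathcal R_d\mid X_0=x\}.$$
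The function $g=\sum_d\phi(d)e_d$ equals $\mathbb E[H_0\mid X_0=\cdot\,]$ and has mean zero. Reversibility gives $\mathbb P\{\mathcal R_d\mid X_{d+1}=x\}=e_d(x)$. On $\mathcal R_d$, the variables $H_1,\dots,H_d$ vanish. The Markov property at time $d+1$ therefore gives
$$\sum_{t\ge1}\mathbb E[H_0H_t]=\sum_d\phi(d)\sum_{j\ge0}\langle e_d,K^jg\rangle=\langle g,(I-K)^{-1}g\rangle\ge0 .$$
The sums converge absolutely by mixing and the bound $\|e_d\|^2\le a_d$. Thus the long-run variance is at least $\mathbb EH_0^2$.

Finally, inclusion-exclusion gives
$$\mathbb P(\mathcal R_d)=a_d-2a_{d+1}+a_{d+2}=\int x^{d-1}(1-x)^2\,\rho(dx).$$
The mean and variance of a geometric distribution yield
$$\sum_{j\ge0}\bigl((1-p)j-p\bigr)^2x^j(1-x)^2=\frac{(1-p)^2x+(x-p)^2}{1-x}=p(1-p)+\frac{2(x-p)^2}{1-x}.$$
Integrate against $a_\ell\rho_\ell$ and use $1-x\le1$ to obtain
$$\mathbb EH_0^2\ge a_\ell p(1-p)+2a_\ell p(p_{\ell+1}-p).$$
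Dividing by $|h|^2$ proves the theorem. ∎

### 4.4 Downweighting the Counts

Tempered likelihoods [19] and effective transition counts [20] are established responses to misspecification. Theorem 2 determines how much downweighting is needed.

**Corollary 6.** *Suppose $X$ is mixing. Replace every $V^n$ in the variational objective by $\omega V^n$, for a fixed $\omega\in(0,1]$. There is a $c>0$ such that the following holds with probability tending to one when $T\to\infty$ and $\log T\ll N\le T^c$. If $\omega\lambda\le1$, then $\hat k=1$. If $\omega\lambda>1$, then $\hat k=k$.*

*Proof.* Since $D(\omega V)=\omega D(V)$, equations (7) and (8) hold with $\sqrt\omega\,\xi^n$ in place of $\xi^n$ and a different constant $L_0$. The penalties change by $O(1)$. The proof of Theorem 2 therefore applies with $\omega\Lambda$ in place of $\Lambda$. ∎

## 5 Solvable Examples

Both examples have two cells and $\kappa=1$. Their sojourn lengths are independent, with a common mean $b$ and variance $\sigma^2$.

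The two scores $1\{Y_t=\alpha\}(1\{Y_{t+1}\ne\alpha\}-1/b)$ form an orthogonal basis of $\mathcal H$, and each has squared norm $(b-1)/(2b^2)$. A sojourn of length $d$ contributes $1-d/b$ to the score of its cell. By the renewal-reward formula, the scores have long-run variance $\sigma^2/(2b^3)$ and zero long-run covariance. Hence
$$\Lambda=\frac{\sigma^2}{b(b-1)}\,I .$$

### 5.1 A Random Walk at Equilibrium

Let $X$ step left or right with equal probability on $\{1,\dots,2L\}$, staying in place when a step would leave the set. The cells are the two halves.

First-step analysis gives $b_1=\sigma_1^2=2$, together with $b_L=b_{L-1}+2$ and $\sigma_L^2=\sigma_{L-1}^2+2(2L-1)^2$. Therefore
$$b=2L,\qquad\sigma^2=\tfrac23L(4L^2-1),\qquad\lambda=\frac{2L+1}3 .$$

With twenty sites, $\lambda=7$. Two symmetric atoms and the inequality $\log\cosh y\ge|y|-\log2$ give $G_2\ge\frac12(\mathbb E|e\cdot\zeta|)^2-\log2>1.53$ for a unit vector $e$. Combined with (1), this shows $0.49<\tau_*<0.66$. Thus a tenfold increase in $T$ raises the leading-order threshold $\tau_*\log T$ by fewer than two trajectories.

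### 5.2 A Driven Cycle

Let $X$ stay in place or advance clockwise, with equal probability, on a cycle of four sites. Each cell contains two adjacent sites. A sojourn is the sum of two independent geometric variables, so $b=4$, $\sigma^2=4$, and $\lambda=1/3$.

This system has the same $(\pi,P)$ as the walk in Sec. 5.1 with $L=2$, for which $\lambda=5/3$. Neither discretized process is Markovian. Yet for $\log T\ll N\le T^c$, the optimal fit retains one component for the driven cycle and all $k$ components for the equilibrium walk. Reversibility therefore cannot be dropped from the dichotomy.

## 6 Conclusion

This paper has shown that automatic component selection can report heterogeneity in a homogeneous system. For a reversible mixing system, any failure of the Markov property produces phantom components, and logarithmically many trajectories are enough for them to appear. Under the conditions of Theorem 3, they persist at every finite delay.

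The results suggest two checks for applications. Phantom transition matrices approach each other at rate $T^{-1/2}$. In the range of Corollary 6, the phantoms also disappear when the counts are multiplied by a weight of at most $1/\lambda$.

The analysis concerns global maximizers of the variational bound, which random restarts seek but need not find. It assumes stationary trajectories, and the threshold is asymptotic. Natural next steps are to treat data containing both real populations and memory, and to decide whether the holding condition in Theorem 3 can be weakened to non-Markovianity when $s\ge3$.
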